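\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\title{Adaptive Multilevel Newton:\\ A Short Proof of Quadratic Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tsipinakis, Parpas, and Voigt proved that their adaptive multilevel Newton
method converges quadratically near the minimizer, both for strongly convex
functions with Lipschitz continuous Hessians and for self-concordant functions.
We give short, self-contained proofs of both rates. They rest on one fact: the
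residual of the Newton equation is orthogonal to the subspace in which the step
is taken. No estimate of a reduced Hessian is needed, and the classical theorems
on Newton's method are obtained as special cases instead of being used. In the
strongly convex case the argument also removes the fourth power of a condition
number from the rate, and the resulting constant is optimal.
\end{abstract}

\noindent\textbf{Key words.} Newton's method, multilevel methods, Galerkin
orthogonality, self-concordance, quadratic convergence.

\smallskip
\noindent\textbf{MSC codes.} 90C25, 49M15, 65K05

\section{Introduction}
Consider the problem
\begin{equation*}
  \min_{x\in\R^n} f(x),
\end{equation*}
where $f$ is twice differentiable and has positive definite Hessians. Multilevel
Newton methods save work by minimizing the quadratic model of $f$ over a
subspace, called a \emph{coarse level}. In general this sacrifices the quadratic
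convergence of Newton's method.

The adaptive multilevel Newton method (\textsc{AML--Newton}) of Tsipinakis,
Parpas, and Voigt \cite{TPV} restores it by a look-ahead test. A coarse step is
kept only if the restriction of the \emph{new} gradient is at least a fraction
$\sigma$ of that gradient in norm. The main result of \cite{TPV} is the
quadratic rate of this method, for strongly convex functions
\cite[Theorem~4.2]{TPV} and, with the test expressed in local norms, for
self-concordant functions \cite[Theorem~4.7]{TPV}. Both proofs pass through
matrix inequalities for the reduced Hessian, and both invoke the corresponding
theorem on Newton's method when no coarse step is kept. This leads us to ask:
\begin{center}
  \emph{Which property of the coarse step does the quadratic rate really use?}
\end{center}

\subsection*{A Proof by Orthogonality}
A single property is enough. If $d$ is the step from $x$ in a subspace $V$, then
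$\nabla f(x)+\nabla^2f(x)d$ is orthogonal to $V$. Taking the inner product with
$d$ bounds the length of the step. Taking it with any other vector of $V$ shows
that, on $V$, the new gradient agrees with a Taylor remainder, which is quadratic
in that length. The look-ahead test transfers this bound to the whole gradient.
Since $V=\R^n$ is allowed, full Newton steps are covered by the same argument.

\subsection*{Related Work}
Multilevel optimization goes back to Nash \cite{Nash}. Gratton, Sartenaer, and
Toint \cite{GST} select levels by comparing the restricted and full gradients at
the current point. The look-ahead test is used in \cite{TPreg} for regularized
Newton methods and in \cite{TPV} for the method studied here. The later paper
\cite{TV} obtains global rates for regularized methods without it. We know of no
proof of the two theorems of \cite{TPV} other than the original ones.

The closest earlier results are the quadratic rates \emph{within a subspace} of
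Ho, Ko\v{c}vara, and Parpas \cite[Theorem~3.9]{HKP} for strongly convex
functions, and of Tsipinakis and Parpas \cite{TPsc} for self-concordant ones.

Our tools are classical. Testing a Galerkin equation with its own solution is
the usual energy estimate of finite element analysis, and the identity
\eqref{eq:energy} below already serves in the line search analysis of
\cite[Lemma~3.1]{HKP}. In the full space, our first argument reduces to the
textbook one \cite[Section~9.5.3]{BV}. Our second argument expands a scalar
function $t\mapsto\langle\nabla f(x+td),v\rangle$, a device taken from
Nemirovski's analysis of the damped Newton method \cite{Nem}. It controls local
norms by the differential inequality of Nesterov and Nemirovskii \cite{NN}. We
choose $v$ in the subspace and measure it at the \emph{end} of the step. Then
the Lagrange form of the remainder already gives the required constant.

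\subsection*{Contributions}
The method and its quadratic convergence are due to \cite{TPV}. We add the
following.
\begin{enumerate}
  \item We prove the strongly convex rate in a few lines
  (Lemma~\ref{lem:strong} and Theorem~\ref{thm:strong}). The proof needs no lower
  bound on the singular values of the restriction operators, and its constant
  cannot be improved (Proposition~\ref{prop:sharp}).
  \item We prove the self-concordant rate from the definition of
  self-concordance, without averaged Hessians or matrix inequalities
  (Lemma~\ref{lem:sc} and Theorem~\ref{thm:sc}).
  \item We show that the test cannot be replaced by a random choice of subspace
  (Proposition~\ref{prop:random}). In particular, the probabilistic extension
  \cite[Theorem~4.10]{TPV} does not hold as stated.
\end{enumerate}

\section{Notation and Preliminaries}
We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and
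$\|\cdot\|$ for the Euclidean and spectral norms. The local norm and the Newton
decrement at $x$ are
\begin{equation*}
  \|u\|_x \coloneqq \langle\nabla^2f(x)u,u\rangle^{1/2},\qquad
  \lambda(x)\coloneqq
  \langle\nabla^2f(x)^{-1}\nabla f(x),\nabla f(x)\rangle^{1/2}.
\end{equation*}
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
  |\langle\nabla f(x),u\rangle|\le\lambda(x)\,\|u\|_x .
\end{equation}

\subsection{Strongly Convex and Self-Concordant Functions}
The first class consists of the functions for which there are $\mu,L>0$ with
\begin{equation}\label{eq:strong}
  \|u\|_x^2\ge\mu\|u\|^2
  \quad\text{and}\quad
  \|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|
  \qquad\text{for all }x,y,u\in\R^n.
\end{equation}
The second consists of the strictly convex $C^3$ functions that are
self-concordant with constant $M>0$, meaning that
\begin{equation}\label{eq:sc}
  |D^3f(x)[u,u,u]|\le 2M\|u\|_x^3\qquad\text{for all }x,u\in\R^n.
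\end{equation}
The Hessians are positive definite in both classes.\footnote{In the second
class, $h(t)=\|u\|_{x+tu}^2$ satisfies $|h'|\le(2M\sqrt h)\,h$. If $h(0)=0$, then
$h\equiv0$ by Gr\"onwall's inequality, and strict convexity forces $u=0$.}

Only for the second class do we need the following standard fact, a case of a
theorem of Banach \cite{Banach}; see also \cite[Appendix~1]{NN}. We include the
known parallelogram argument (cf.\ \cite{BS}) for completeness.

\begin{lemma}\label{lem:banach}
If \eqref{eq:sc} holds, then for all $x,u,v\in\R^n$,
\begin{equation}\label{eq:mixed}
  |D^3f(x)[u,u,v]|\le 2M\|u\|_x^2\,\|v\|_x .
\end{equation}
\end{lemma}

\begin{proof}
Let $T=D^3f(x)$, and let $K$ be the maximum of $T[u,u,v]$ subject to
$\|u\|_x=\|v\|_x=1$. By homogeneity, \eqref{eq:mixed} holds with $K$ in place of
$2M$. Choose a maximizing pair $(u,v)$ for which
$c=\langle\nabla^2f(x)u,v\rangle$ is largest. Then $c\ge0$, because $(-u,v)$ is
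also maximizing. By the symmetry of $T$,
\begin{equation*}
  4K=T[u+v,u+v,u]-T[u-v,u-v,u]\le K\|u+v\|_x^2+K\|u-v\|_x^2=4K .
\end{equation*}
Equality must hold term by term, so $\big((u+v)/\|u+v\|_x,\,u\big)$ is a
maximizing pair. Its inner product is $\sqrt{(1+c)/2}$, which exceeds $c$ unless
$c=1$. Hence $u=v$ and $K=T[u,u,u]\le2M$.
\end{proof}

\section{The Adaptive Multilevel Newton Method}
A \emph{restriction operator} is a matrix $R$ with $n$ columns and full row
rank. Its direction and its decrement at $x$ are
\begin{equation*}
  d_R(x)\coloneqq-R^\top\big(R\nabla^2f(x)R^\top\big)^{-1}R\nabla f(x),\qquad
  g_R(x)\coloneqq\langle-\nabla f(x),d_R(x)\rangle^{1/2}.
\end{equation*}
For $R=I_n$ these are the Newton direction and $\lambda(x)$. Multiplying
$d_R(x)$ by $R\nabla^2f(x)$ gives the Galerkin equation
\begin{equation}\label{eq:galerkin}
  R\big(\nabla f(x)+\nabla^2f(x)\,d_R(x)\big)=0 .
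\end{equation}
Thus the vector in parentheses is orthogonal to the range of $R^\top$. This
range contains $d_R(x)$, and so
\begin{equation}\label{eq:energy}
  \|d_R(x)\|_x^2=\langle-\nabla f(x),d_R(x)\rangle=g_R(x)^2 .
\end{equation}

We state the method with unit step sizes, which is the setting of both theorems
in \cite{TPV}.

\begin{algorithm}[\textsc{AML--Newton} \cite{TPV}]\label{alg:aml}
The input is $x_0\in\R^n$, $\sigma\in(0,1]$, and restriction operators $R_{i,k}$
for $1\le i\le m$ and $k\ge0$. The levels $i<m$ are \emph{coarse}, and the
\emph{fine} level has $R_{m,k}=I_n$. At iteration $k$, try
$R=R_{1,k},\dots,R_{m,k}$ in turn, and keep the first point
$x_{k+1}=x_k+d_R(x_k)$ for which $\|R\nabla f(x_k)\|\ge\sigma\|\nabla f(x_k)\|$
and
\begin{equation}\label{eq:test}
  \|R\nabla f(x_{k+1})\|\ge\sigma\|\nabla f(x_{k+1})\| .
\end{equation}
\end{algorithm}

For self-concordant functions, \cite[Section~4.2]{TPV} replaces \eqref{eq:test}
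by
\begin{equation}\label{eq:test-sc}
  g_R(x_{k+1})\ge\sigma\lambda(x_{k+1}).
\end{equation}
The fine level passes all of these tests, so $x_{k+1}$ is always defined.
Neither the test at $x_k$ nor the order of the levels is used in the proofs of
the rates.

\section{Convergence Analysis}
For each class we first estimate one step with an arbitrary restriction
operator, and then apply the look-ahead test.

\subsection{Strongly Convex Functions}

\begin{lemma}\label{lem:strong}
Let \eqref{eq:strong} hold, let $R$ be a restriction operator, and let
$x^+=x+d_R(x)$. Then
\begin{equation*}
  \|R\nabla f(x^+)\|\le\frac{L\|R\|}{2\mu^2}\,\|\nabla f(x)\|^2 .
\end{equation*}
\end{lemma}

\begin{proof}
Put $d=d_R(x)$. By \eqref{eq:strong} and \eqref{eq:energy},
$\mu\|d\|^2\le\langle-\nabla f(x),d\rangle$, so $\|d\|\le\|\nabla f(x)\|/\mu$.
It remains to insert this bound into
\begin{equation*}
  \|R\nabla f(x^+)\|
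  \overset{\eqref{eq:galerkin}}{=}
  \Big\|R\int_0^1\big(\nabla^2f(x+td)-\nabla^2f(x)\big)d\;\dd t\Big\|
  \overset{\eqref{eq:strong}}{\le}\frac{L\|R\|}{2}\,\|d\|^2 . \qedhere
\end{equation*}
\end{proof}

\begin{theorem}\label{thm:strong}
Let \eqref{eq:strong} hold, and let $\|R_{i,k}\|\le\xi$ for all $i<m$ and all
$k$. Then the iterates of Algorithm~\ref{alg:aml} satisfy, for every $k$,
\begin{equation}\label{eq:rate}
  \|\nabla f(x_{k+1})\|\le C\,\|\nabla f(x_k)\|^2,\qquad
  C\coloneqq\frac{L}{2\mu^2}\max\Big\{1,\frac{\xi}{\sigma}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
For a fine step, apply Lemma~\ref{lem:strong} with $R=I_n$. For a coarse step,
combine it with \eqref{eq:test} and $\|R\|\le\xi$.
\end{proof}

This contains \cite[Theorem~4.2]{TPV}. That theorem assumes in addition that the
singular values of the operators are at least $\omega$, where $0<\omega\le\xi$.
Its two cases, $\xi\le1$ and $\xi>1$, together state \eqref{eq:rate} with the
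constant
\begin{equation*}
  \Big(\frac{\xi}{\omega}\Big)^4\,\frac{L\max\{1,\xi\}}{2\sigma\mu^2}
  \;\ge\;\Big(\frac{\xi}{\omega}\Big)^4C\;\ge\;C .
\end{equation*}
Iterating \eqref{eq:rate} gives
$C\|\nabla f(x_{k+\ell})\|\le(C\|\nabla f(x_k)\|)^{2^\ell}$ for all $\ell\ge0$.
The method therefore converges quadratically from the first iterate with
$\|\nabla f(x_k)\|<1/C$.

\subsection{Self-concordant Functions}
The plan is the same, except that the norm now changes along the step.

\begin{lemma}\label{lem:sc}
Let \eqref{eq:sc} hold, let $R$ be a restriction operator, and let
$x^+=x+d_R(x)$. If $M\lambda(x)<1$, then
\begin{equation*}
  g_R(x^+)\le\frac{M\lambda(x)^2}{(1-M\lambda(x))^2}.
\end{equation*}
\end{lemma}

\begin{proof}
Put $d=d_R(x)$, $v=-d_R(x^+)$, and $g=g_R(x^+)$, and write
$\|u\|_{(t)}=\|u\|_{x+td}$. By \eqref{eq:energy} at $x^+$, we have
$\|v\|_{(1)}=g$ and $\langle\nabla f(x^+),v\rangle=g^2$. We may assume $g>0$.
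Then $v\ne0$, and also $d\neq0$, since otherwise $x^+=x$ and $v=-d=0$.

Let $\varphi(t)=\langle\nabla f(x+td),v\rangle$. As $v$ lies in the range of
$R^\top$, \eqref{eq:galerkin} gives $\varphi(0)+\varphi'(0)=0$. By Taylor's
theorem there is a $\tau\in(0,1)$ with
\begin{equation}\label{eq:taylor}
  g^2=\varphi(1)=\tfrac12D^3f(x+\tau d)[d,d,v]
  \overset{\eqref{eq:mixed}}{\le}M\,\|d\|_{(\tau)}^2\,\|v\|_{(\tau)} .
\end{equation}
We bound $d$ from the start of the step and $v$ from its end. For any $u\ne0$,
\begin{equation}\label{eq:ode}
  \Big|\frac{\dd}{\dd t}\log\|u\|_{(t)}\Big|
  =\frac{|D^3f(x+td)[u,u,d]|}{2\|u\|_{(t)}^2}
  \overset{\eqref{eq:mixed}}{\le}M\|d\|_{(t)} .
\end{equation}
For $u=d$, this says that $1/\|d\|_{(t)}$ is $M$-Lipschitz in $t$. Since
$\|d\|_{(0)}\le\lambda(x)$ by \eqref{eq:energy} and \eqref{eq:cs}, we get
\begin{equation*}
  1/\|d\|_{(t)}\ge w(t)\coloneqq1/\lambda(x)-Mt>0\qquad\text{for }0\le t\le1 .
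\end{equation*}
For $u=v$, \eqref{eq:ode} now gives $(\log\|v\|_{(t)})'\ge-M/w(t)=(\log w(t))'$.
Hence $\|v\|_{(t)}/w(t)$ is nondecreasing, and
$\|v\|_{(\tau)}\le g\,w(\tau)/w(1)$. Inserting both bounds into
\eqref{eq:taylor} and dividing by $g$ yields
\begin{equation*}
  g\le\frac{M}{w(\tau)\,w(1)}\le\frac{M}{w(1)^2}
  =\frac{M\lambda(x)^2}{(1-M\lambda(x))^2}. \qedhere
\end{equation*}
\end{proof}

\begin{theorem}\label{thm:sc}
Let \eqref{eq:sc} hold, and run Algorithm~\ref{alg:aml} with the test
\eqref{eq:test-sc}. For every $k$ with $M\lambda(x_k)<1$,
\begin{equation*}
  \lambda(x_{k+1})\le\frac{M\lambda(x_k)^2}{\sigma\,(1-M\lambda(x_k))^2}.
\end{equation*}
\end{theorem}

\begin{proof}
The selected operator, coarse or fine, satisfies \eqref{eq:test-sc}. Apply
Lemma~\ref{lem:sc} to it.
\end{proof}

This is \cite[Theorem~4.7]{TPV}, and it gives the same region of quadratic
convergence. Suppose that
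$M\lambda(x_k)<(2\sigma+1-\sqrt{4\sigma+1})/(2\sigma)$, the smaller root of
$\sigma(1-a)^2=a$. Then $C'=M/\big(\sigma(1-M\lambda(x_k))^2\big)$ satisfies
$C'\lambda(x_k)<1$. By induction the later decrements do not increase, and
$C'\lambda(x_{k+\ell})\le(C'\lambda(x_k))^{2^\ell}$ for all $\ell\ge0$.

\begin{remark}
The case $R=I_n$ of Lemma~\ref{lem:sc} is the classical estimate for Newton's
method \cite[Theorem~5.2.2]{Nes}. If one is willing to quote it, as \cite{TPV}
does for fine steps, the general case needs no computation. It is well known
(see, e.g., \cite{AdaSub}) that the coarse step is the Newton step at $y=0$ for
the function $y\mapsto f(x+R^\top y)$. This function is self-concordant with the
same $M$, and its Newton decrement at $y$ is $g_R(x+R^\top y)$. The lemma follows
because $g_R(x)\le\lambda(x)$ and the bound increases with the decrement. We gave
the direct proof so that no part of the work is left to a citation.
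\end{remark}

\subsection{Discussion of the Convergence Results}
In the strongly convex case, \cite{TPV} estimates the inverse of
$R\nabla^2f(x)R^\top$ through the singular values of $R$, and then bounds the
three matrix factors of $d_R(x)$ one at a time. This costs a factor
$(\xi/\omega)^2$ in the length of the step, which is then squared. The step,
however, depends only on the range of $R^\top$, and \eqref{eq:energy} bounds it
without choosing a basis of that range.

In the self-concordant case, the proof in \cite{TPV} imports five results. Three
come from \cite{Nes}: the comparison of the Hessians at the two ends of the step,
two-sided bounds on the averaged Hessian, and the rate of Newton's method. The
other two are a comparison of decrements from \cite{TPsc} and an inequality for
products of matrices \cite[Lemma~3.1]{TPstrong}. Our proof imports none of them.
It shares with them Lemma~\ref{lem:banach} and the scalar inequality
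\eqref{eq:ode}, from which the first of the five is usually derived. The rest is
replaced by \eqref{eq:energy} and the single line \eqref{eq:taylor}.

The next result shows that the short proof of Theorem~\ref{thm:strong} loses
nothing.

\begin{proposition}\label{prop:sharp}
For any $\mu,L,\xi>0$ and $\sigma\in(0,1]$, Theorem~\ref{thm:strong} is false if
$C$ is replaced by a smaller constant.
\end{proposition}

\begin{proof}
Let $\kappa=\max\{1,\xi/\sigma\}$ and $\beta=L\varepsilon^2/(2\mu^2)$, where
$\varepsilon>0$ is so small that $\beta\le\varepsilon$. Take $n=m=2$,
$R_{1,k}=(\xi\;\;0)$, and
\begin{equation*}
  f(y,z)=\frac\mu2(y^2+z^2)+\frac L6|y|^3-\varepsilon y,\qquad
  x_0=\Big(0,\frac\beta\mu\sqrt{\kappa^2-1}\Big).
\end{equation*}
The Hessian is $\operatorname{diag}(\mu+L|y|,\mu)$, so \eqref{eq:strong} holds.
The coarse step leads to $x^+=x_0+(\varepsilon/\mu,0)$, and
\begin{equation*}
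  \nabla f(x_0)=\big(-\varepsilon,\beta\sqrt{\kappa^2-1}\big),\qquad
  \nabla f(x^+)=\big(\beta,\beta\sqrt{\kappa^2-1}\big).
\end{equation*}
Thus $\|\nabla f(x_0)\|\le\kappa\varepsilon$ and $\|\nabla f(x^+)\|=\kappa\beta$.
If $\xi\ge\sigma$, then $\sigma\kappa=\xi$ and the coarse step passes both tests.
If $\xi<\sigma$, then $\kappa=1$ and the fine step also leads to $x^+$. In either
case $x_1=x^+$, and
\begin{equation*}
  \frac{\|\nabla f(x_1)\|}{\|\nabla f(x_0)\|^2}
  =\frac{\kappa\beta}{\varepsilon^2+(\kappa^2-1)\beta^2}
  \longrightarrow C\qquad\text{as }\varepsilon\to0 . \qedhere
\end{equation*}
\end{proof}

We make no such claim for Theorem~\ref{thm:sc}. Already for Newton's method the
exact worst case is smaller, as Hildebrand \cite{Hil} showed using optimal
control.

\subsection{Relation to Randomized Subspace Newton}
The randomized subspace Newton method \cite{RSN} draws $R$ at random and applies
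no test. For unit steps and Johnson--Lindenstrauss matrices with fewer than $n$
rows, \cite[Theorem~4.10]{TPV} asserts a bound of the form \eqref{eq:rate} with
probability greater than $(1-\delta)^2$, where $\delta<1/2$ and the constant does
not depend on the starting point. We do not reprove this assertion, because it
fails for the simplest quadratic. Fuji, Poirion, and Takeda
\cite[Section~5.2]{FPT} had already ruled out superlinear convergence for a
regularized random subspace method under local strong convexity. The following is
an elementary instance of that obstruction.

\begin{proposition}\label{prop:random}
Let $f(x)=\frac12\|x\|^2$, which satisfies \eqref{eq:strong} with $\mu=L=1$, and
let $R$ be a random restriction operator with fewer than $n$ rows. There is a
unit vector $u$ such that, for $x=su$, $x^+=x+d_R(x)$, and any $A>0$,
\begin{equation*}
  \mathbb P\big(\|\nabla f(x^+)\|\le A\|\nabla f(x)\|^2\big)\longrightarrow0
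  \qquad\text{as }s\downarrow0 .
\end{equation*}
\end{proposition}

\begin{proof}
The range $V$ of $R^\top$ meets the unit sphere in a null set. By Fubini's
theorem, some unit vector $u$ has $\mathbb P(u\in V)=0$. Since $-d_R(x)$ is the
orthogonal projection of $x$ onto $V$, the event in question is
$\{\operatorname{dist}(u,V)\le As\}$. These events decrease to $\{u\in V\}$ as
$s\downarrow0$.
\end{proof}

The Johnson--Lindenstrauss lemma concerns a vector fixed before $R$ is drawn,
whereas \cite{TPV} applies it to $\nabla f(x^+)$, which depends on $R$. In the
example, $R\nabla f(x^+)=0$ for every draw. The two deterministic theorems are
not affected.

\section{Conclusions}
Both quadratic rates of \textsc{AML--Newton} follow from the Galerkin equation
\eqref{eq:galerkin} and one Taylor expansion along the step. For strongly convex
functions, the worst-case price of allowing coarse steps is exactly the factor
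$\max\{1,\xi/\sigma\}$, and the conditioning of the restriction operators plays
no part. For self-concordant functions, the test \eqref{eq:test-sc} still
involves the full Newton decrement. It would be useful to have a cheaper test
that also yields an affine-invariant rate.

\end{document}
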